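# EXACT RECURSIVE PARTICLE SYSTEMS FOR A CLASS OF NONLINEAR FILTERING AND GENETIC-TYPE EQUATIONS

Claude

*Autonomous unpublished manuscript*

We consider selection–mutation equations on probability measures. The selection weights are bounded above and below, and the mutation kernels have densities satisfying a two-sided integrability condition, uniformly in time. Let $\Lambda$ be the growth rate of the Lipschitz constant of the flow. We prove that the least mean number of samples of an unknown initial law from which one exact sample can be made $t$ steps later has exponential rate $\max(\Lambda,2\Lambda)$. When $\Lambda<0$ we construct a recursive particle system, of bounded mean size and cost per step, which delivers at every time $N$ independent particles having exactly the required law. Conversely, such a system can work from every starting time and initial law only if $\Lambda<0$. Filtering equations satisfying our hypotheses always have $\Lambda<0$. The construction uses the mutation densities; exact algorithms that only select and mutate need quadratic time.

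*AMS subject classifications.* 60G35, 60K35, 60J80, 65C35.

*Key words and phrases.* Filtering, interacting particle systems, perfect simulation, Wild sums, Bernoulli factory, stability.

## 1. Introduction.

1.1. *Background and motivations.* The optimal filter $(\eta_n)$ solves a recursion in a space of measures. Apart from special models, this recursion has no finite-dimensional realization [4]. Particle filters replace it by a Markov chain on $N$-tuples of points, at the price of an error.

Del Moral and Guionnet [9] described this error by comparing the law of the whole particle system with the product measure

$$(\eta_0\otimes\cdots\otimes\eta_T)^{\otimes N}. \tag{1}$$

Extending a method of Shiga and Tanaka [23], they showed that the logarithm of the density of the first law with respect to the second converges to a shifted double Wiener integral. Thus the system does not in general approach (1) as $N\to\infty$. The discrepancy produces the operator $(I-A)^{-1}$ in their central limit theorem. Their paper ends by pointing to systems of random size and to long-time behavior.

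Time-uniform error bounds have since been proved for stable filters [8, 10, 15] and for other stable mean-field models [5, 11]. In these results (1) remains an ideal that the particles approximate. We ask here when (1) is *exactly* the law of the output of a finite recursive particle system, for all $T$ at once, and how many particles exactness requires.

Two earlier lines of work bear on this question. The first is perfect simulation for hidden Markov models. Whiteley and Lee [24] treat finite state spaces by backward coupling. For general spaces, see Andrieu, Chopin, Doucet and Rubenthaler [3] and Lee, Doucet and Łatuszyński [17]; the latter obtain an exact path of length $T$ in expected time $O(T^2)$. These methods, like the unbiased estimators of [14], do not provide a recursion of bounded size that outputs exact samples. The difficulty is that a recursive filter cannot return to the past when it runs short of samples. It must fix its stock of particles before it sees the observations that will consume them.

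The second line goes back to Wild [25], who wrote the solution of a Boltzmann equation as a mixture indexed by trees. See [1, 18] for the general theory of such recursions. These representations are exact, but the natural tree may grow exponentially even when the equation is stable. We determine the smallest growth rate that an exact representation can have.

1.2. *Description of the model and statement of some results.* Let $E$ be a Polish space and $\mathbf M_1(E)$ its set of probability measures. We write $\|v\|=|v|(E)$ for the total variation norm, and $\Psi_G(\nu)=G\nu/\nu(G)$ for a positive function $G$. Fix $d\ge1$. Given weights $G_n$ on $E^d$ and Markov kernels $K_n$ from $E^d$ to $E$, we study

$$\eta_n=\phi_n(\eta_{n-1}),\qquad \phi_n(\mu)=\Psi_{G_n}(\mu^{\otimes d})K_n. \tag{2}$$

For $d=1$ this is the filtering equation. For $d=2$ it includes the discrete-time Shiga–Tanaka model and genetic algorithms with crossover.

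Put $\phi_{p,n}=\phi_n\circ\cdots\circ\phi_{p+1}$, with $\phi_{p,p}$ the identity, and

$$\beta(t)=\sup_{p\ge0}\ \sup_{\mu\ne\nu}\frac{\|\phi_{p,p+t}(\mu)-\phi_{p,p+t}(\nu)\|}{\|\mu-\nu\|},\qquad \Lambda=\lim_{t\to\infty}\frac1t\log\beta(t). \tag{3}$$

Our hypotheses (H0) and (H1), stated in Section 3.1, are time-uniform versions of those of [9]. Under them we prove the following.

*The branching exponent.* Let $\mathcal N(t)$ be the least mean number of independent samples of an unknown law $\mu$ from which one exact sample of $\phi_{p,p+t}(\mu)$ can be made, in the worst case over $\mu$ and $p$. Then

$$\lim_{t\to\infty}\frac1t\log\mathcal N(t)=\max(\Lambda,2\Lambda). \tag{4}$$

This rate is attained by a Wild sum, in which the number of parents is drawn in advance. In particular, a stable system observed every $r$ steps, with $r$ large, is a *subcritical* branching recursion. For a linear Markov chain this is Doeblin's decomposition, where a particle has one parent or none.

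*Exact particle systems.* If $\Lambda<0$, there is a recursive system of random size whose first $N$ particles have the law (1) for every $T$. Its mean size is at most $(1+\varepsilon)N$, and it makes $O(N)$ calls to the model per step on average. The condition $\Lambda<0$ is also necessary, in the sense of Theorem 3.3.

*Filtering.* For $d=1$ the hypotheses imply $\Lambda<0$. The exact filter so obtained keeps only a fixed number of past observations, and its population process does not depend on the data. For a strongly mixing signal the likelihoods may be arbitrary, provided one can sample from the reference measure tilted by a single likelihood.

Several tools come from earlier work. Exact sampling from a splitting is the idea of [6, 20], and recursive samplers based on decay of correlations are known for spin systems [2]. We use the Bernoulli factories of [13, 16, 21]. The passage from smoothness to economical simulation through bias-corrected Bernstein polynomials is due, for one coin, to Holtz, Nazarov and Peres [12]. Our Lemma 3.5 is a measure-valued relative of their result, and it uses a randomized telescoping sum as in [22].

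Section 2 introduces branching representations and an exact selection rule. The main results are stated and proved in Section 3. Section 4 treats filtering and other examples, including one in which exactness at bounded cost per step is impossible.

## 2. Branching representations of measure-valued maps.

2.1. *Formulation of the sampling problem.* Let $\Phi:\mathbf M_1(E)\to\mathbf M_1(E')$. A *sampler* for $\Phi$ is a randomized procedure that reads an i.i.d. sequence with law $\mu$ up to a stopping time $\tau\ge0$ and returns a point with law $\Phi(\mu)$. The same procedure must work for every $\mu$. Its knowledge of $\Phi$ and its computing power are unrestricted. We set

$$\mathcal N(t)=\sup_{p\ge0}\ \inf\ \sup_\mu E_\mu(\tau),$$

where the infimum is over all samplers for $\phi_{p,p+t}$. Relative entropy is denoted by $H(\cdot|\cdot)$.

LEMMA 2.1. *Every sampler for $\Phi$ with $E_\mu(\tau)<\infty$ satisfies*

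$$\|\Phi(\mu)-\Phi(\nu)\|\le E_\mu(\tau)\,\|\mu-\nu\|$$

*and, if $H(\mu|\nu)<\infty$,*

$$H(\Phi(\mu)|\Phi(\nu))\le E_\mu(\tau)\,H(\mu|\nu).$$

PROOF. Couple the two input sequences maximally, term by term, and use the same auxiliary randomness. The outputs differ only if a mismatch occurs at or before $\tau$. This has probability at most $E_\mu(\tau)\|\mu-\nu\|/2$.

The likelihood ratio of the stopped experiments is $\prod_{i\le\tau}(d\mu/d\nu)(x_i)$. By Wald's identity its logarithm has mean $E_\mu(\tau)H(\mu|\nu)$. Passing to the output can only decrease relative entropy. □

A *branching representation* of $\Phi$ is an identity

$$\Phi(\mu)=\sum_\omega w_\omega\,\mu^{\otimes k_\omega}S_\omega\qquad\forall\,\mu\in\mathbf M_1(E). \tag{5}$$

Here $w$ is a probability on a countable set of labels, the $k_\omega\ge0$ are integers, and $S_\omega$ is a Markov kernel from $E^{k_\omega}$ to $E'$. We call $(w,k)$ the *plan* and $\bar k=\sum w_\omega k_\omega$ the *branching number*. The plan is *light* if $\sum w_\omega e^{sk_\omega}<\infty$ for some $s>0$. A representation gives a sampler with $E_\mu(\tau)=\bar k$.

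We measure work in *calls* to the model, which are listed in Section 3.1. Draws from fixed auxiliary laws, such as $w$, are not counted. Suppose that $S_\omega(x,\cdot)$ can be simulated with at most $c_\omega$ calls on average, for every $x$. Then $\sum w_\omega c_\omega$ is the *cost* of (5).

Representations can be mixed and composed. If $\Phi_i$ has branching number $\bar k_i$ and cost $c_i$, then $\Phi_2\circ\Phi_1$ has branching number $\bar k_1\bar k_2$ and cost $c_2+\bar k_2c_1$. Its plan is light if both plans are, since the generating functions compose.

2.2. *Coins and exact selection.* A *$u$-coin* is a source of independent Bernoulli variables with unknown mean $u$.

LEMMA 2.2. *The following coins can be simulated with a mean number of flips bounded in terms of the known constants.*

(a) *A $Cu$-coin from a $u$-coin, if $Cu\le1-\varepsilon$.*

(b) *A $u^{1/m}$-coin from a $u$-coin, if $u\ge a>0$ and $m\ge1$.*

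(c) *A $c/u$-coin from a $u$-coin, if $u\ge2c>0$.*

(d) *A $v$-coin from finitely many $u_i$-coins, if $v=\sum c_iu_i\in[\varepsilon,1-\varepsilon]$. The bound depends only on $\varepsilon$ and on an upper bound $\sigma\ge2$ for $\sum|c_i|$.*

PROOF. Part (a) is trivial for $C\le1$. For $C>1$ it is Theorem 1 of Huber [13], which gives at most $9.5C/\varepsilon$ flips on average, uniformly in $u\in[0,(1-\varepsilon)/C]$. The other parts are known devices [17, 19, 21], which we recall.

For (b), write $1-u^{1/m}=\sum_{j\ge1}\pi_j(1-u)^j$, where $\pi$ is a probability. Draw $j$ from $\pi$, and flip until a head or $j$ tails have appeared. Return heads in the first case. This takes at most $1/a$ flips on average.

For (c), use

$$\frac cu=\sum_{j\ge0}c(1-c)^j\Big(\frac{1-u}{1-c}\Big)^j$$

together with (a), noting that $(1-u)/(1-c)\le1-c$.

For (d), flip the $i$th coin with probability $|c_i|/\sigma$, and no coin with the remaining probability. If a head appears, return heads when $c_i<0$ and tails when $c_i>0$. Otherwise return a fair flip. This is a $\frac12(1-v/\sigma)$-coin. Double it by (a), take the complement, and multiply by $\sigma$ by (a). □

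Rejection sampling produces $\Psi_G(\nu)$, but the number of samples it reads depends on $G$. The next lemma removes this dependence.

LEMMA 2.3. *Let $0<a\le G\le1$, and let each flip of a $G(x)$-coin count as a call. Put $m_0=\max(1,\lceil4\log(1/a)\rceil)$. Then $\Psi_G$ has a representation with branching number $3^{m_0}$. Its plan is light, and both the plan and a finite bound on the cost depend only on $a$.*

PROOF. The function $u=2(1-G^{1/m_0})$ takes values in $[0,1/2]$. Parts (a) and (b) of Lemma 2.2 provide $u(x)$-coins.

Choose $j\ge0$ with probability $2^{-j-1}$ and read $x_1,\dots,x_{j+2}$, with common law $\nu$. Let $B_i$ be a flip of the $u(x_i)$-coin. Return $x_1$ with probability

$$\tfrac12+\tfrac12(B_2-B_1)B_3\cdots B_{j+2},$$

and return $x_2$ otherwise. The rule is symmetric in $x_1$ and $x_2$. Hence the output has density

$$1+(\nu(u)-u(x))\sum_{j\ge0}2^{-j-1}\nu(u)^j=\frac{2-u(x)}{2-\nu(u)}$$

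with respect to $\nu$. This represents $\Psi_{G^{1/m_0}}$ with branching number $3$. Compose it $m_0$ times. □

## 3. The branching exponent and exact particle systems.

3.1. *Hypotheses and general notations.* Throughout this section we assume the following.

(H0) There is $a>0$ such that $a\le G_n\le1$ for all $n$.

(H1) There are $\lambda_n\in\mathbf M_1(E)$, positive functions $\ell_n$ and a constant $b$ such that $K_n(x,dz)=q_n(x,z)\lambda_n(dz)$, with

$$\ell_n(z)\le q_n(x,z)\le b,\qquad L_\alpha:=\sup_n\lambda_n(\ell_n^{-\alpha})<\infty\quad\forall\,\alpha\ge1.$$

Necessarily $b\ge1$. The hypothesis of [9] is $|\log q_n(x,z)|\le\varphi_n(z)$, with all exponential moments of $\varphi_n$ finite. If these moments are bounded in $n$, it gives (H1): replace $\lambda_n$ by $\Psi_{e^{\varphi_n}}(\lambda_n)$ and take $\ell_n=e^{-2\varphi_n}$.

A *call at time $n$* is a draw from $\lambda_n$, an evaluation of $\ell_n$, or a flip of a $G_n(x)$-coin or of a $q_n(x,z)/b$-coin. A draw from $\eta_0$ also counts as a call. The coins are of course available if $G_n$ and $q_n$ can be evaluated.

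For $p<n$, write

$$\phi_{p,n}(\mu)=\Theta_{p,n}(\mu)K_n,\qquad \Theta_{p,n}(\mu)=\Psi_{G_n}\big(\phi_{p,n-1}(\mu)^{\otimes d}\big).$$

Rejection from $\lambda_n$ simulates $K_n(x,\cdot)$ in $b$ trials on average. By Lemma 2.3, the maps $\Theta_{p,p+t}$ and $\phi_{p,p+t}$ therefore have representations with branching number $B^t$, where $B=d\,3^{m_0}$. We call them the *direct* representations. Their plans are light, and their plans and cost bounds do not depend on $p$.

For a smooth map $F$ defined near $\mathbf M_1(E)$, with real or measure values, set

$$\|F\|_j=\sup\big\{\|D^jF(\mu)(v_1,\dots,v_j)\|:\ \mu\in\mathbf M_1(E),\ v_i(E)=0,\ \|v_i\|\le1\big\}.$$

The directions $\nu-\mu$, with $\nu\in\mathbf M_1(E)$, span the measures of mass zero. So these derivatives depend only on the restriction of $F$ to $\mathbf M_1(E)$. If $F$ maps probabilities to probabilities, they have mass zero. Moreover $\|F\|_1$ is the Lipschitz constant of $F$ on $\mathbf M_1(E)$, because $\nu-\nu'$ is a feasible direction at $(1-u)\mu+u\nu'$ for every small $u>0$.

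The map $\mu\mapsto\Psi_{G_n}(\mu^{\otimes d})$ is a quotient of polynomials whose denominator is at least $a$. Its first four derivatives, and those of $\phi_n$, are therefore bounded in terms of $a$ and $d$. Since $\beta$ is submultiplicative, the limit in (3) exists in $[-\infty,\infty)$, and $\beta(t)\ge e^{\Lambda t}$.

Finally, bounding relative entropy by the $\chi^2$ divergence gives

$$H(\phi_n(\mu)|\phi_n(\nu))\le b^2L_1\|\Psi_{G_n}(\mu^{\otimes d})-\Psi_{G_n}(\nu^{\otimes d})\|^2\le C_0\|\mu-\nu\|^2. \tag{6}$$

3.2. *Main results.*

THEOREM 3.1. *Assume* (H0) *and* (H1), *and let $\chi=\max(\Lambda,2\Lambda)$.*

(a) *There is $c>0$ such that $\mathcal N(t)\ge ce^{\chi t}$ for all $t\ge1$.*

(b) *Let $\chi'>\chi$. For each sufficiently large $t$, the maps $\phi_{p,p+t}$, $p\ge0$, have branching representations with one common light plan and branching number at most $e^{\chi't}$. These use only calls at times $p+1,\dots,p+t$, and their costs are bounded in $p$.*

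*In particular* (4) *holds.*

The theorem optimizes the number of input samples. It makes no claim about the growth in $t$ of the number of calls. In the next result $t$ is fixed.

THEOREM 3.2. *Assume* (H0), (H1) *and $\Lambda<0$, and let $0<\varepsilon\le1$. There are an integer $r$, constants $C,s>0$, a light plan $(w,k)$, and kernels $T_{n,\omega}$ simulated by calls at times $n-r+1,\dots,n$, with the following property. For all $N\ge1$ and $\eta_0$ there is a particle system $\xi_n=(\xi_n^1,\dots,\xi_n^{M_n})$, $n\ge0$, with $M_n\ge N$, satisfying* (a)–(c).

(a) Exactness. *The variables $\xi_n^i$, $n\ge0$, $1\le i\le N$, are independent, and $\xi_n^i$ has law $\eta_n$. Given $M_n$, the whole of $\xi_n$ has law $\eta_n^{\otimes M_n}$.*

(b) Recursion. *There is a stationary Markov chain $\Sigma=(\Sigma_n)$ whose law depends only on $N$, $r$ and the plan. Its state $\Sigma_n$ is a finite labelled forest with at most $CN$ vertices on average. This state specifies $M_n$, labels $\omega_n^i$ and, for $n\ge r$, disjoint lists $I_n^i\subset\{N+1,\dots,M_{n-r}\}$ of parents, such that*

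$$P(\xi_n\in dx\mid\Sigma,\xi_0,\dots,\xi_{n-1})=\prod_{i=1}^{M_n}T_{n,\omega_n^i}\big((\xi_{n-r}^j)_{j\in I_n^i},dx^i\big). \tag{7}$$

(c) Size and cost. *For every $n$,*

$$E(M_n)\le(1+\varepsilon)N,\qquad E(e^{sM_n})\le e^{4sN},$$

*and the mean number of calls made to produce $\xi_n$ is at most $CN$.*

*The plan and $r,C,s$ depend only on $\varepsilon,d,a,b,(L_\alpha)$ and an integer $t_0$ with $\beta(t_0)\le1/2$.*

For the first $N$ particles, the central limit theorem of [9] therefore holds with the operator $A$ replaced by zero. If the population is capped at $5N$, the output on $[0,T]$ is altered with probability at most $(T+1)e^{-sN}$.

THEOREM 3.3. *Under* (H0) *and* (H1) *the following are equivalent.*

(i) *$\Lambda<0$.*

(ii) *There are $C,c>0$ such that $\|\phi_{p,p+t}(\mu)-\phi_{p,p+t}(\nu)\|\le Ce^{-ct}$ for all $p,t,\mu,\nu$.*

(iii) *There is $C$ such that, for all $p$ and $T$, the map $\mu\mapsto\bigotimes_{n=p}^{p+T}\phi_{p,n}(\mu)$ has a sampler with $\sup_\mu E_\mu(\tau)\le C$.*

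The proofs rest on two lemmas, which are proved at the end of the section. The first says that $\Lambda$ controls the higher derivatives of the flow.

LEMMA 3.4. *Suppose $\beta(t_0)\le e^{\Lambda't_0}$ for some $t_0\ge1$ and some real $\Lambda'\ne0$. Then, for $F=\Theta_{p,p+t}$ or $F=\phi_{p,p+t}$,*

$$\|F\|_j\le Ce^{\max(\Lambda',j\Lambda')t},\qquad1\le j\le4,$$

*where $C\ge1$ depends only on $a,d,t_0,\Lambda'$.*

The second is the main step. It replaces a representation with any branching number by one whose branching number is governed by the derivatives of the map.

LEMMA 3.5. *Let $\Theta:\mathbf M_1(E)\to\mathbf M_1(E^d)$ have a representation with a light plan and finite cost. Suppose that, for some $\delta>0$,*

$$\|\Theta\|_1,\ \|\Theta\|_2\le\delta,\qquad\|\Theta\|_3,\ \|\Theta\|_4\le\bar\delta:=\max(\delta,\delta^2).$$

*Let $K'(y,dz)=q'(y,z)\lambda(dz)$ be a Markov kernel, with $\lambda\in\mathbf M_1(E)$. Suppose that $q'=0$ for $z$ outside a set $A$, and that $\theta\le q'\le2b$ for $z\in A$, where $0<\theta\le1\le b$. Suppose also that draws from $\lambda$, tests of membership in $A$, and $q'/(4b)$-coins have bounded mean cost.*

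*Then $\mu\mapsto\Theta(\mu)K'$ has a representation with a light plan, finite cost, and branching number at most $Cb\delta/\theta$, where $C$ is universal. The new plan depends only on the old plan and on $b,\delta,\theta$. The new cost bound depends only on these and on the given cost bounds.*

PROOF OF THEOREM 3.1. The first inequality of Lemma 2.1 gives $\mathcal N(t)\ge\beta(t)\ge e^{\Lambda t}$. Apply the second to $\phi_{p+1,p+1+t}$, with input laws $\phi_{p+1}(\mu)$ and $\phi_{p+1}(\nu)$. By (6) and Pinsker's inequality,

$$e^{2\Lambda(t+1)}\le\beta(t+1)^2\le2C_0\,\mathcal N(t).$$

These two bounds prove (a).

For (b), choose a nonzero $\Lambda'>\Lambda$ with $\chi_1:=\max(\Lambda',2\Lambda')<\chi'$. Some $t_0$ then satisfies the assumption of Lemma 3.4. Hence $\Theta=\Theta_{p,p+t}$ satisfies the assumptions of Lemma 3.5 with $\delta=Ce^{\chi_1t}$.

The density $q_n$, where $n=p+t$, need not be bounded below, so we split the last mutation. Let $\zeta=(\chi'-\chi_1)/2$, and choose $\alpha\ge1$ with $Be^{-\alpha\zeta}\le e^{\chi_1}$. Set

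$$\theta=e^{-\zeta t},\qquad A=\{\ell_n\ge\theta\},\qquad\pi=2bL_\alpha\theta^\alpha.$$

Take $t$ so large that $\pi\le1$. By Markov's inequality, $u(y):=K_n(y,A^c)\le\pi/2$. Define

$$K'(y,\cdot)=K_n(y,\cdot\mid A),\qquad K''(y,\cdot)=\frac{u(y)}\pi K_n(y,\cdot\mid A^c)+\Big(1-\frac{u(y)}\pi\Big)K'(y,\cdot).$$

Then $K_n=(1-\pi)K'+\pi K''$.

A draw from $K_n(y,\cdot)$ gives a flip of a $u(y)$-coin. The density $q'=q_n1_A/(1-u)$ lies in $[\theta,2b]$ on $A$. Lemma 2.2(c), with $c=1/4$, gives $q'/(4b)$-coins.

To simulate $K''$, flip a $u(y)/\pi$-coin by Lemma 2.2(a), and then sample the appropriate conditional law by rejection. When $u(y)>0$, the branch $A^c$ needs $1/u(y)$ draws on average and is taken with probability $u(y)/\pi$. The mean cost is thus bounded uniformly in $y$.

With probability $1-\pi$ use the representation of $\Theta K'$ given by Lemma 3.5. With probability $\pi$ use the direct representation of $\Theta$, followed by $K''$. This represents $\phi_{p,p+t}$, with branching number at most

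$$Cb\delta/\theta+\pi B^t\le C'e^{(\chi_1+\zeta)t}. \tag{8}$$

This is at most $e^{\chi't}$ for large $t$. None of the choices depends on $p$. □

PROOF OF THEOREM 3.2. Carry out the preceding construction with $\Lambda'=-(\log2)/t_0$ and $\chi'=0$; it used only that $\beta(t_0)\le e^{\Lambda't_0}$. By (8) there is $r$ such that

$$\phi_{n-r,n}(\mu)=\sum_\omega w_\omega\,\mu^{\otimes k_\omega}T_{n,\omega},\qquad\bar k\le\frac\varepsilon{1+\varepsilon}\le\frac12. \tag{9}$$

The plan and the cost bound have the dependence claimed in the theorem.

*Construction.* For each $n\ge0$ and $1\le i\le N$, take an independent Galton–Watson tree $\mathcal T_{n,i}$. Its vertices carry independent labels with law $w$, and a vertex labelled $\omega$ has $k_\omega$ successors. A vertex at depth $j$ in $\mathcal T_{n,i}$ has *date* $n-jr$.

We give a position to each vertex of nonnegative date, using fresh randomness at each vertex. If its date is $n<r$, draw the position from $\eta_n=\phi_{0,n}(\eta_0)$ by the direct representation. If its date is $n\ge r$ and its label is $\omega$, apply $T_{n,\omega}$ to the positions of its successors, which act as its parents.

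Let $\xi_n$ list the positions of date $n$, ordered first by the index of the tree and then lexicographically. The $N$ roots of date $n$ come first.

*Exactness.* A position depends only on the randomness attached to the subtree of its vertex. The subtrees of the successors are independent of each other and of the label of that vertex. By (9) and induction on the date, a position of date $n$ has law $\eta_n$.

Distinct roots use disjoint randomness, which proves the first part of (a). The set of vertices of date $n$ is determined by labels of later dates, which proves the second.

*Size and cost.* Let $Z_j$ be the size of generation $j$ of one tree. Then $M_n$ is a sum of independent variables, with $N$ copies of $Z_j$ for each $j\ge0$. Hence $E(M_n)=N/(1-\bar k)\le(1+\varepsilon)N$.

Since the plan is light and $\bar k\le1/2$, there is $s>0$ such that $\log E(e^{uZ_1})\le3u/4$ for $0\le u\le s$. Iterating gives $\log E(e^{sZ_j})\le(3/4)^js$. Summing over $j$ gives the exponential bound.

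The labels of date $n$ are independent of $M_n$. So the mean number of calls is at most $E(M_n)$ times the cost of (9). For the first $r$ dates, use the cost and branching number of the direct representation instead.

*Recursion.* It remains to see that the forest can be generated forward in time. Let $h(\mathcal T)$ be the height of a tree and $|\mathcal T|$ its number of vertices. Call $\mathcal T_{n,i}$ *open at time $t$* if

$$n-r\,h(\mathcal T_{n,i})\le t\le n.$$

Let $\Sigma_t$ be the list of labelled trees open at time $t$, indexed by $(n-t,i)$. This process is stationary. Its mean number of vertices is

$$N\,E\big(|\mathcal T|\,(r\,h(\mathcal T)+1)\big)\le Nr\,E(|\mathcal T|^2)<\infty,$$

because the offspring law is subcritical and has finite variance.

Condition on $\Sigma_0,\dots,\Sigma_t$. The trees $\mathcal T_{n,i}$ with $n>t$ that are absent from $\Sigma_t$ are then independent, and each has the Galton–Watson law conditioned on $r\,h<n-t$. The conditional law of $\Sigma_{t+1}$ therefore depends only on $\Sigma_t$.

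Finally, $\Sigma_n$ contains all vertices of date $n$ and their successors. These successors are exactly the non-root vertices of date $n-r$. Thus $\Sigma_n$ determines the labels and the lists $I_n^i$, and (7) holds by construction. □

PROOF OF THEOREM 3.3. Clearly (i) implies (ii). Suppose that (ii) holds and $\Lambda\ge0$. Choose $\Lambda<\Lambda'<\Lambda+c/2$, and let $F=\phi_{p,p+t}$. Taylor's formula along the segment from $\mu$ to $\nu$ gives

$$\|DF(\mu)(\nu-\mu)\|\le Ce^{-ct}/u+2u\|F\|_2,\qquad0<u\le1.$$

A measure of mass zero and norm one has the form $\frac12(\nu-\mu)-\frac12(\nu'-\mu)$, so the same bound holds for $\|F\|_1$. By Lemma 3.4, $\|F\|_2\le Ce^{2\Lambda't}$. Taking $u=e^{-(\Lambda'+c/2)t}$ gives $\beta(t)\le C'e^{(\Lambda'-c/2)t}$. This contradicts the definition of $\Lambda$. So (ii) implies (i).

Assume (i), and apply Theorem 3.2 with $N=1$ and $\varepsilon=1$ from time $p$. The initial law is sampled only during the first $r$ steps, at most $2\sum_{t<r}B^t$ times on average. This gives (iii).

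Assume (iii), with $C>1$. Fix $p,\mu,\nu$, and for $n>p$ put

$$e_n=H(\phi_{p,n}(\mu)|\phi_{p,n}(\nu)),\qquad s_n=\sum_{j\ge n}e_j.$$

By (6), $e_n$ is finite. Apply Lemma 2.1 to the samplers starting at time $n$, and let $T\to\infty$. This gives

$$s_n\le Ce_n=C(s_n-s_{n+1}).$$

As in Datko's argument [7], it follows that $s_{n+1}\le(1-1/C)s_n$. By (6), $s_{p+1}\le CC_0\|\mu-\nu\|^2$. Pinsker's inequality now gives $\beta(t)^2\le2CC_0(1-1/C)^{t-1}$, and hence (i). □

PROOF OF LEMMA 3.4. Put $\rho=e^{\Lambda't_0}$ and $u_j(i)=\|\phi_{p,p+it_0}\|_j$. Then $u_1(i)\le\rho^i$. For $2\le j\le4$ we have $u_j(0)=0$, and the chain rule gives

$$u_j(i+1)\le\rho\,u_j(i)+C\sum_{\mathcal P}\prod_{I\in\mathcal P}u_{|I|}(i).$$

The sum is over partitions of $\{1,\dots,j\}$ with at least two blocks. We argue by induction on $j$. If $\rho<1$, the sum is $O(\rho^{2i})$, so $u_j(i)=O(\rho^i)$. If $\rho>1$, the sum is $O(\rho^{ji})$, so $u_j(i)=O(\rho^{ji})$.

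Each map $F$ in the statement is $\phi_{p,p+it_0}$, with $i=\lfloor(t-1)/t_0\rfloor$, followed by a map whose first four derivatives are bounded in terms of $a,d,t_0$. One more use of the chain rule completes the proof. □

PROOF OF LEMMA 3.5. We write the density of $\Theta(\mu)K'$ as the mean of a positive statistic plus the means of a series of small corrections. Each correction is then applied with a small probability and a correspondingly larger amplitude.

Put $\gamma=b\delta/\theta$. Since $b/\theta\ge1$, we have $b\bar\delta/\theta\le\max(\gamma,\gamma^2)$. All the functions of $z$ below vanish outside $A$. We fix $z\in A$ and often omit it.

*Step 1: reduction to a polynomial.* Let $(w,k,S)$ represent $\Theta$, and set $f_\omega(x)=\int S_\omega(x,dy)\,q'(y,z)$. The density of $\Theta(\mu)K'$ at $z$ is

$$F(\mu)=\sum_\omega w_\omega\,\mu^{\otimes k_\omega}(f_\omega).$$

Fix a point $o\in E$, and choose $m\ge2$ such that

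$$\sum_{k_\omega>m}w_\omega k_\omega^4\le\min\Big(\delta,\frac\theta{16b}\Big). \tag{10}$$

For $k_\omega>m$ let $\Delta_\omega=w_\omega(f_\omega-f_\omega(o,\dots,o))$. Then $|\Delta_\omega|\le\epsilon_\omega:=2bw_\omega$. Define

$$P(\mu)=F(\mu)-\sum_{k_\omega>m}\mu^{\otimes k_\omega}(\Delta_\omega).$$

Thus $P$ is obtained by replacing all inputs by $o$ whenever $k_\omega>m$. After adding unused variables and symmetrizing, $P(\mu)=\mu^{\otimes m}(f)$ with $f$ symmetric. As a function of $z$, each $f(x)$ is a probability density with values in $[\theta,2b]$ on $A$.

An $f(x)/(4b)$-coin has bounded mean cost. Indeed, draw $\omega$, run $S_\omega$ on the first $k_\omega$ of the randomly permuted inputs (or on copies of $o$ if $k_\omega>m$), and flip the $q'/(4b)$-coin.

By (10) and the assumptions on $\Theta$,

$$\|P\|_1,\ \|P\|_2\le4b\delta,\qquad\|P\|_3,\ \|P\|_4\le4b\bar\delta.$$

*Step 2: bias-corrected statistics.* Let

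$$R(\mu)=\int\mu(dy)\,D^2P(\mu)(\delta_y-\mu,\delta_y-\mu).$$

Then $|R|\le16b\delta$. Differentiating $R$ twice in directions of mass zero involves only $D^2P$, $D^3P$ and $D^4P$, at arguments of mass zero. Hence $\|R\|_2\le Cb\bar\delta$ with $C$ universal.

Put $U_0=P(\delta_o)$. For $n\ge1$ and $x\in E^n$, with empirical measure $\nu$, define

$$U_n(x)=P(\nu)-\frac{R(\nu)}{2n},\qquad\Delta_n(x)=U_n(x)-\frac1n\sum_{i=1}^nU_{n-1}(x^{(i)}).$$

Here $x^{(i)}$ is $x$ with its $i$th point removed. For $n\ge2$ its empirical measure is

$$\nu^{(i)}=\nu-\frac{\delta_{x_i}-\nu}{n-1}.$$

These increments sum to zero over $i$. Taylor's formula therefore gives, with universal constants and for every $x$,

$$\frac1n\sum_iP(\nu^{(i)})=P(\nu)+\frac{R(\nu)}{2(n-1)^2}+O(b\bar\delta n^{-3}),$$

$$\frac1n\sum_iR(\nu^{(i)})=R(\nu)+O(b\bar\delta n^{-2}).$$

The coefficient of $R(\nu)/2$ in $\Delta_n$ is thus

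$$-\frac1n-\frac1{(n-1)^2}+\frac1{n-1}=-\frac1{n(n-1)^2}.$$

Also $|\Delta_1|\le8b\delta$, because $R$ vanishes at Dirac masses. So there is a universal $C_1\ge8$ such that

$$|\Delta_n|\le\epsilon_n:=C_1b\bar\delta\,n^{-3},\qquad n\ge1. \tag{11}$$

*Step 3: the first term.* If $8C_1\gamma\le1$, set $n_0=0$. Otherwise set $n_0=\lceil8C_1\gamma\rceil$. We claim that in both cases

$$\tfrac78\theta\le U_{n_0}\le2b+\tfrac18\theta,\qquad\sum_{n>n_0}\epsilon_n\le\frac\theta4,\qquad n_0+\frac1\theta\sum_{n>n_0}n\epsilon_n\le C\gamma. \tag{12}$$

In the first case $\epsilon_n\le C_1\gamma\theta n^{-3}$, and (12) follows at once.

In the second case $n_0\le16C_1\gamma$ and $|R|/(2n_0)\le\theta/C_1\le\theta/8$. Moreover $n_0^2\ge8C_1\max(\gamma,\gamma^2)$, so that $\epsilon_n\le\theta n_0^2/(8n^3)$. Summing over $n>n_0$ gives $\sum\epsilon_n\le\theta/16$ and $\sum n\epsilon_n\le\theta n_0/8$. This proves (12).

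*Step 4: the last term.* To keep the cost finite, we stop the series at a finite level. Let $P'(\mu)$ be the integral of $f(y,y,x_3,\dots,x_m)$ with respect to $\mu^{\otimes(m-1)}$. Differentiating $P$ gives

$$R=m(m-1)(P'-P). \tag{13}$$

Let $J\ge m$ and $x\in E^J$, with empirical measure $\nu$. Let $W_J(x)$ be the average of $f(x_{i_1},\dots,x_{i_m})$ over distinct indices, so that $\mu^{\otimes J}(W_J)=P(\mu)$. Let $W'_J$ be the corresponding statistic for $P'$.

Among $m$ independent uniform indices, exactly one pair coincides with probability $\binom m2/J+O(J^{-2})$. More coincidences have probability $O(J^{-2})$. Hence

$$P(\nu)=W_J+\frac1J\binom m2(W'_J-W_J)+O(bJ^{-2}),$$

where the constants depend only on $m$. Similarly $W_J=P(\nu)+O(b/J)$ and $W'_J=P'(\nu)+O(b/J)$. By (13), the statistic $\Delta_*=W_J-U_J$ satisfies

$$|\Delta_*|\le\epsilon_*:=C(m)\,bJ^{-2}.$$

Fix $J>\max(m,n_0)$ so large that $J\epsilon_*\le\min(b\delta,\theta/8)$.

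*Step 5: the new representation.* Let $\iota$ range over the integers $n_0<n\le J$, the symbol $*$, and the old labels with $k_\omega>m$. Let $k_\iota$ be $n$, $J$ or $k_\omega$ accordingly. The means of the $\Delta_n$ telescope, so

$$F(\mu)=\mu^{\otimes n_0}(U_{n_0})+\sum_\iota\mu^{\otimes k_\iota}(\Delta_\iota). \tag{14}$$

By (10), (12) and the choice of $J$, we have $\sum\epsilon_\iota\le\theta/2$.

With probability $w'_\iota=2\epsilon_\iota/\theta$, read $\max(n_0,k_\iota)$ inputs and draw $z$ with density

$$t_\iota=U_{n_0}+\Delta_\iota/w'_\iota$$

with respect to $\lambda$. Each statistic is evaluated on the first inputs that it needs. With the remaining probability, read $n_0$ inputs and use the density $U_{n_0}$.

These are indeed probability densities. By (13), each $U_n$ is a finite linear combination of values of $f$ with coefficients summing to one. The same holds for $W_J$. Hence $U_{n_0}$ integrates to one in $z$, and each $\Delta_\iota$ integrates to zero. Since $|\Delta_\iota/w'_\iota|\le\theta/2$, (12) gives

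$$\tfrac38\theta\le t_\iota\le3b\quad\text{on }A.$$

By (14) we have obtained a representation of $\Theta K'$. Its branching number is at most

$$n_0+\frac2\theta\sum_\iota k_\iota\epsilon_\iota\le C\gamma,$$

again by (10), (12) and the choice of $J$. Its plan is light, because $w'_\omega=4bw_\omega/\theta$ and there are only finitely many other labels.

It remains to bound the cost. Each $t_\iota/(4b)$, and also $U_{n_0}/(4b)$, is a finite linear combination of values of $f/(4b)$ and, for $\iota=\omega$, of $f_\omega/(4b)$. The sums of the absolute coefficients are bounded uniformly in $\iota$, since for $\iota=\omega$ the two extra coefficients are $\pm\theta/(4b)$.

Lemma 2.2(d) thus gives a $t_\iota/(4b)$-coin. Rejection from $\lambda$ then needs $4b$ trials on average. With a constant $C'$ depending on the data of the lemma, the cost is at most $C'(1+c_\omega)$ for $\iota=\omega$ and at most $C'$ for the other labels. Its mean is finite because $\sum w_\omega c_\omega<\infty$.

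All the choices made above depend only on the quantities listed in the statement. □

## 4. Applications.

We begin with filtering, in the convention of [9]. The signal $(X_n)$ has transitions $K_n$, and $g_n(x)$ is the likelihood of the observation $y_n$ given $X_{n-1}=x$. The law $\eta_n$ of $X_n$ given $y_1,\dots,y_n$ solves (2), with $d=1$ and $G_n$ any positive multiple of $g_n$. The updated filter is $\widehat\eta_n=\Psi_{g_{n+1}}(\eta_n)$.

THEOREM 4.1. (a) *Suppose that the signal satisfies* (H1), *and that the normalized likelihoods satisfy* (H0) *with the same $a$ for all observations. Then Theorem 3.2 applies to $(\eta_n)$.*

(b) *Suppose that $b^{-1}\le q_n\le b$ for all $n$. Let the likelihoods be any positive functions with $\eta_0(g_1)<\infty$ and $\lambda_n(g_{n+1})<\infty$. Count draws from $\widehat\eta_0$ and from $\widehat\lambda_n=\Psi_{g_{n+1}}(\lambda_n)$ as calls. Then Theorem 3.2 applies to $(\widehat\eta_n)$.*

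*In both cases the constants and the law of $\Sigma$ do not depend on the observation record, and each transition uses only the last $r$ observations.*

PROOF. For (a), it suffices to bound $\beta(t)$ independently of the record. We use the factorization of the filter semigroup from [10].

Fix $n$, and set $h_n=1$ and $h_{j-1}=G_jK_jh_j$. Let $\kappa_j=\sup h_j/\inf h_j$. Jensen's inequality gives $\lambda_j(\ell_j)\ge1/L_1$. By the Cauchy–Schwarz inequality,

$$\Big(\frac{\lambda_j(h_j)}{\lambda_j(\ell_jh_j)}\Big)^2\le\frac{\lambda_j(h_j/\ell_j)}{\lambda_j(\ell_jh_j)}\le L_1^2\kappa_j.$$

Since $\lambda_j(\ell_jh_j)\le K_jh_j\le b\lambda_j(h_j)$, it follows that $\kappa_{j-1}\le(bL_1/a)\sqrt{\kappa_j}$. Hence $\kappa_j\le\kappa:=(bL_1/a)^2$ for all $j$.

Now

$$\phi_{p,n}(\mu)=\Psi_{h_p}(\mu)P_{p+1}\cdots P_n,\qquad P_j(x,dz)=\frac{K_j(x,dz)h_j(z)}{K_jh_j(x)}\ge\frac{\ell_j(z)}\kappa\,\lambda_j(dz).$$

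Each $P_j$ contracts measures of mass zero by the factor $1-1/(\kappa L_1)$, and $\Psi_{h_p}$ is $2\kappa$-Lipschitz. Therefore

$$\beta(t)\le2\kappa\Big(1-\frac1{\kappa L_1}\Big)^t.$$

So $t_0$ can be chosen in terms of $a,b,L_1$ alone.

For (b), the updated filter solves (2) with reference measures $\widehat\lambda_n$ and with

$$\widehat G_n(x)=\frac1b\int q_n(x,z)\,\widehat\lambda_n(dz)\in[b^{-2},1],\qquad\widehat q_n(x,z)=\frac{q_n(x,z)}{b\,\widehat G_n(x)}\in[b^{-2},b^2].$$

A draw from $\widehat\lambda_n$ followed by a flip of the $q_n/b$-coin gives a $\widehat G_n(x)$-coin. Lemma 2.2(c), with $c=1/(2b^2)$, then gives $\widehat q_n/(2b^2)$-coins. So the argument for (a) applies, with constants depending only on $b$. □

EXAMPLE 1. Let $X_n=f_n(X_{n-1})+W_n$ in $\mathbb R^m$, with uniformly bounded $f_n$ and i.i.d. nondegenerate Gaussian $W_n$. Relative to the law of $W_n$, the logarithm of the transition density is bounded in absolute value by $C(1+|z|)$. So (H1) holds after the change of reference measure described in Section 3.1.

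Let $Y_n=\mathsf h_n(X_{n-1})+V_n$, with uniformly bounded $\mathsf h_n$. Suppose that the $V_n$ have a common density $g$ with $\log g$ Lipschitz, as for Cauchy or bilateral exponential noise. Then $g(y-\mathsf h_n(x))/g(y)$ is bounded above and below uniformly in $x$ and $y$. Theorem 4.1(a) applies to every observation record.

EXAMPLE 2. Take the same signal on $\mathbb R$, with bilateral exponential $W_n$. Its transition density relative to the law of $W_n$ is bounded above and below. Theorem 4.1(b) applies with any sensor function and any bounded positive noise density. This includes a cubic sensor in Gaussian noise.

EXAMPLE 3. Let $E=\{-1,1\}$, $d=3$ and $G_n=1$. A particle copies the majority of its three parents with probability $\vartheta\in(0,1)$, and is uniform otherwise. The mean evolves by $u\mapsto\vartheta(3u-u^3)/2$. The slope is largest at the fixed point $0$, so $\beta(t)=(3\vartheta/2)^t$. Theorem 3.1 gives

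$$\lim_{t\to\infty}\mathcal N(t)^{1/t}=\max\Big(\frac{3\vartheta}2,\frac{9\vartheta^2}4\Big).$$

The natural Wild tree has $(3\vartheta)^t$ initial ancestors on average, and it is subcritical only for $\vartheta<1/3$. By Theorem 3.3, exact systems of bounded mean size exist precisely for $\vartheta<2/3$. This is the value at which the nonzero equilibria appear.

The last two examples show that neither the random size nor the access to densities can simply be dropped.

EXAMPLE 4. If a sampler reads a bounded number of inputs, then $\Phi(u\delta_x+(1-u)\delta_{x'})(A)$ is a polynomial in $u$. Take $d=1$, and suppose that $G_1(x)\ne G_1(x')$ and $K_1(x,A)\ne K_1(x',A)$. For $\Phi=\phi_1$ this function is rational and is not a polynomial. Hence no system started from a fixed number of samples of $\eta_0$ is exact for all $\eta_0$, even for one step.

EXAMPLE 5. Call an algorithm *blind* if it grows a forest of particles as follows. At each move it either draws a new root from $\eta_0$, or chooses an existing particle $x$ of generation $p<T$ and draws a child from $K_{p+1}(x,\cdot)$. Its decisions depend only on private randomness and on the weights $G(x)$ of the particles drawn so far. After $\tau$ draws it returns a particle of generation $T$. It may keep all its particles and make several passes through time. The genetic scheme of [9] is blind.

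Consider the models on $E=\{-1,1\}^2$, with $x=(\sigma,s)$ and parameters $\rho,\theta\in[0,1/2]$, given by

$$G(x)=\frac{2+s}3,\qquad\eta_0(x)=\frac{1+\theta\sigma s}4,\qquad K(x,x')=\frac{(1+\rho\sigma\sigma')(1+\theta\sigma's')}4.$$

They satisfy (H0) and (H1) with common constants.

PROPOSITION 4.2. *Suppose that a single blind algorithm stops almost surely and returns an exact sample of $\eta_T$ in each of these models. Then $E(\tau)\ge T^2/4$ when $\theta=0$.*

PROOF. The argument is a form of the sequential information inequality of Wolfowitz [26]. All expectations are taken at $\theta=0$, and we may assume $E(\tau)<\infty$.

For fixed $\rho$, the law of the run with parameter $\theta$ has density $L=\prod_v(1+\theta\sigma_vs_v)$, where $v$ ranges over the particles drawn. Put $S=\sum_v\sigma_vs_v$. Then $E(L)=1$, and $E(S)=0$ by Wald's identity. Also

$$L\ge1+\log L\ge1+\theta S-\theta^2\tau.$$

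The nonnegative variable $L-1-\theta S+\theta^2\tau$ thus has mean $\theta^2E(\tau)$. Hence $(L-1)/\theta\to S$ in $L^1$ as $\theta\downarrow0$.

Let $v^*$ be the particle returned. Direct computation shows that the mean of $\sigma$ under $\eta_T$ has derivative $\frac12\sum_{j=1}^T\rho^j$ at $\theta=0$. By exactness this derivative equals $E(\sigma_{v^*}S)$.

At $\theta=0$ the $s_v$ are independent fair signs, and the algorithm sees nothing else. So the law of its moves does not depend on $\rho$. Given its moves and the $s_v$, the mean of $\sigma_v\sigma_{v^*}$ is $\rho^{\operatorname{dist}(v,v^*)}$ if $v$ lies in the tree $\mathcal T^*$ containing $v^*$, and zero otherwise. Therefore

$$E\Big(\sum_{v\in\mathcal T^*}s_v\,\rho^{\operatorname{dist}(v,v^*)}\Big)=\frac12\sum_{j=1}^T\rho^j,\qquad0<\rho\le\tfrac12.$$

Both sides are polynomials in $\rho$ of degree at most $2T$, so the identity also holds at $\rho=1$. Writing $s(\mathcal T)=\sum_{v\in\mathcal T}s_v$, we obtain $E(s(\mathcal T^*))=T/2$.

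Each draw adds a fair sign to one of the sums $s(\mathcal T)$. Hence $\sum_{\mathcal T}s(\mathcal T)^2$ minus the number of draws is a martingale. Optional stopping and Fatou's lemma give

$$\frac{T^2}4\le E\big(s(\mathcal T^*)^2\big)\le E\Big(\sum_{\mathcal T}s(\mathcal T)^2\Big)\le E(\tau).\qquad\square$$

For the same models, Theorem 4.1 produces exact samples at all times up to $T$ with $O(T)$ calls on average.

CONCLUDING REMARKS. The constant in our cost bound is independent of time and of $N$. We have not estimated its dependence on the model, and it is very large, because the coins of Lemma 3.5 run the direct representation over $r$ steps. We do not know whether it can be made polynomial in the forgetting time.

Theorem 4.1 does not cover Gaussian signal noise combined with Gaussian observation noise along an unbounded record. In that case the signal need not be strongly mixing, and the constant in (H0) is not uniform.

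Finally, $\Lambda$ is a worst case over initial laws. It would be interesting to have a version of (4) restricted to one basin of attraction. When $\Lambda=0$, Theorem 3.1 says only that $\mathcal N(t)$ is subexponential, and its order of growth remains to be found.
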